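# Distinguishing phylogenetic networks of any level under time-reversible Markov processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A phylogenetic network can be inferred consistently from aligned sequences only if the distribution of site patterns determines it. We prove this, generically, for every time-reversible rate matrix outside a small explicit family. The result covers the time-homogeneous Kimura models, HKY85, TN93 and GTR. The networks may have any level and may contain triangles, and they include all strongly tree-child networks. A generic distribution determines the semi-directed network among all binary networks with no more reticulations. It also determines the rate matrix, the inheritance probabilities and, up to an unavoidable ambiguity, the edge lengths. For triangle-free level-1 networks, we prove generic identifiability under every analytically parameterized model on at least three states that contains the Jukes–Cantor model.

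**Keywords:** phylogenetic networks · identifiability · tree-child networks · time-reversible Markov processes

## 1 Introduction

Hybridization and lateral gene transfer produce histories in which lineages merge as well as split. A network-based Markov model turns such a history into a distribution on site patterns. Each site follows one of the trees displayed by the network and evolves along it by a Markov process. Before fitting such a model, one needs to know whether the distribution determines the network. Building on Gross and Long (2018) and Hollering and Sullivant (2021), Gross, van Iersel, Janssen, Jones, Long and Murakami proved the following.

**Theorem 1** (Gross et al. 2021). *Under the Jukes–Cantor (JC), Kimura 2-parameter (K2P) or Kimura 3-parameter (K3P) constraints, triangle-free level-1 semi-directed networks with given leaves and a fixed number of reticulations are generically identifiable.*

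This theorem has since been extended in several ways. Englander et al. (2025) treated triangle-free, strongly tree-child level-2 networks under JC. Brits et al. (2026) removed genericity for level-1 networks under JC, K2P and K3P, up to the position of the reticulation in each triangle. Casanellas et al. (2026) separated level-1 networks with cycles of length at least six under every equivariant model. They also separated all level-1 networks under the standard four-state equivariant models, with the same ambiguity in triangles and partly by probabilistic computation. Currie et al. (2026) showed that this ambiguity cannot be removed under JC.

These results concern models defined by a symmetry group. Data are usually analyzed instead with one time-reversible rate matrix shared by all edges, as in the HKY85, TN93 and general time-reversible (GTR) models. For reversible processes combined with a coalescent, Allman et al. (2022) identified ultrametric level-1 networks up to small cycles. Networks of unbounded level have been identified from other kinds of data, such as gene trees for a class of galled tree-child networks (Allman et al. 2025).

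Our main theorem concerns site patterns under a shared reversible rate matrix. Its terms are defined in Section 2, and we summarize them here.

- *Stepwise* networks include all level-1 networks, all strongly tree-child networks of any level, and some networks that are not tree-child. Triangles are allowed.
- A reversible rate matrix, on any number of states, is *regular* unless, possibly, its nonzero eigenvalues all lie in a set $\{-\mu,-2\mu\}$. All K2P and K3P matrices with positive rates are regular, apart from JC.
- Two parameter vectors are *equivalent* if they differ only by transfers of length between the edge leaving a reticulation and the two edges entering it. Such transfers never change the distribution.

We write $\psi_{N,Q}(\theta)$ for the distribution given by a network $N$, a rate matrix $Q$, and a vector $\theta$ of edge lengths and inheritance probabilities.

**Theorem 2.** *Let $Q$ be a regular rate matrix and let $N$ be a stepwise network with $r$ reticulations. For all $\theta$ outside a set of measure zero, the following holds. If $N'$ is any binary semi-directed network on the same leaves with at most $r$ reticulations, $Q'$ is any reversible rate matrix, and $\psi_{N',Q'}(\theta')=\psi_{N,Q}(\theta)$, then $N'=N$, $Q'=Q$, and $\theta'$ is equivalent to $\theta$.*

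Suppose, for example, that sequences evolve under GTR on a tree-child network with an outgroup. For almost all parameters, the true network is the unique binary network with the fewest reticulations that explains the distribution. Neither its level nor its number of reticulations has to be known, and the reticulation in every triangle is located.

Theorem 2 does not contain Theorem 1. It is false for JC, and Theorem 1 allows the relative substitution rates to vary between edges. Our second result covers these situations for the networks of Theorem 1, and has that theorem as a special case.

**Theorem 3.** *Suppose there are $\kappa\ge3$ states. Let $N_1,N_2$ be distinct triangle-free level-1 semi-directed networks on the same leaves, where $N_1$ has at least as many reticulations as $N_2$. Then some polynomial vanishes on the general Markov model of $N_2$ but not on the whole JC model of $N_1$. Consequently, Theorem 1 holds for every submodel of the general Markov model that contains JC and has an analytic parameterization on a connected domain.*

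This includes every equivariant model on at least three states, and GTR with a separate rate matrix on each edge.

Neither proof uses computer algebra. We work with moments in an eigenbasis of the rate matrix, as Allman et al. (2008) did for trees. One step adapts the tangent space argument for uniqueness of tensor decompositions, which goes back to Terracini (see Chiantini and Ottaviani 2012). We also detect reticulations by an inequality, as Englander et al. (2025) and Brits et al. (2026) do with different inequalities.

Section 2 gives the definitions. Section 3 studies the effect of attaching a leaf to a network, and Section 4 describes how a leaf can be joined to a subnetwork of an arbitrary network. We prove Theorem 2 in Section 5 and Theorem 3 in Section 6.

## 2 Preliminaries

### 2.1 Graph theory terminology

A *rooted binary network* on a set of $n\ge2$ leaves is an acyclic directed graph without parallel edges. Its root has out-degree two and its leaves have in-degree one. Every other vertex is a *tree vertex* (in-degree one, out-degree two) or a *reticulation* (in-degree two, out-degree one). Edges entering a reticulation are *reticulation edges*, and all others are *tree edges*.

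A *semi-directed network*, or simply a *network*, is obtained by undirecting the tree edges and suppressing the root. If this creates parallel edges, we keep them, except in Theorems 1 and 3 and Section 6, where they are identified. Two networks are equal if there is an isomorphism between them that fixes the leaves. A network $N$ with $r=r(N)$ reticulations has $2n-3+3r$ edges.

A *switching* retains one edge into each reticulation and *cuts* the other. The tree edges and the retained edges form a spanning tree. Hence the tree edges alone form a forest with $r+1$ components, and the two ends of a reticulation edge lie in different components.

A network is *strongly tree-child* if its reticulation edges have distinct tails, none of which is a reticulation. These are the networks all of whose rootings are tree-child (Holtgrefe et al. 2025). A network is *level-1* if it has no parallel edges and its cycles are vertex-disjoint. Level-1 networks are strongly tree-child.

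**Definition 1.** A network is *stepwise* if it can be built from a single edge on two leaves by steps of the following two kinds, each adding one leaf $z$.

- **(T)** Subdivide an edge with a vertex $t_1$, and add the edge $t_1z$.
- **(H)** Insert two subdividing vertices $t_1,t_2$, on the same edge or on different edges. Add a reticulation $h$, the reticulation edges $t_1h$ and $t_2h$, and the edge $hz$.

When a reticulation edge is subdivided, only the piece at its head remains directed.

The following properties of a stepwise network are immediate by induction. It has $r\le n-2$, no parallel edges, and no nontrivial automorphism fixing the leaves. Each edge has an end that is not a reticulation. Each edge lies on a path between two leaves in some switching.

**Lemma 1.** *Every strongly tree-child network is stepwise.*

*Proof.* Trees are built by steps (T). In general, the component of tree edges that contains no reticulation has no unlabelled vertex of degree less than two. It therefore contains two leaves, and we root the network on the pendant edge of one of them.

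Choose a reticulation $h$ with no reticulation below it. By reversing steps (T), reduce the tree below $h$ to one leaf. The two parents of $h$ are distinct, and each is incident with two tree edges, so we can reverse a step (H). The result is strongly tree-child, and induction applies. ∎

The converse fails. A step (H) applied to two different reticulation edges gives a network with no tree-child rooting.

### 2.2 Time-reversible network models

A *rate matrix* $Q$ is the generator of an irreducible, reversible Markov process on $\kappa$ states, scaled to have mean substitution rate one. Its stationary distribution is $\pi$.

A parameter $\theta\in\Theta_N$ gives each edge $e$ a length $\ell_e>0$. It also gives the two edges into each reticulation positive inheritance probabilities with sum one. Choose a switching according to these probabilities, independently at each reticulation. On its spanning tree, run the stationary process with transition matrices $e^{\ell_eQ}$. By reversibility, the choice of root does not matter. The resulting distribution of the states at the leaves is $\psi_{N,Q}(\theta)$. We write $\psi_N$ when $Q$ is fixed.

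Adding a constant to both edges into a reticulation, and subtracting it from the edge out, preserves all distances between leaves in every switching (compare Pardi and Scornavacca 2015). Parameters that differ by a sum of such moves are *equivalent*. The $r$ moves are linearly independent, as one sees from the outgoing edge of a lowest reticulation involved in a relation. The equivalence classes therefore form a convex open set $\overline\Theta_N$ with

$$\dim\overline\Theta_N=2n-3+3r, \tag{1}$$

and $\psi_N$ is an analytic function on it.

For each edge $e$ of a stepwise network, fix an end that is not a reticulation. Let $(e,s)$ denote the point of $e$ at distance $s$ from that end, and call $s$ its *position*. A construction as in Definition 1 gives the following coordinates on $\overline\Theta_N$:

- the length of the initial edge;
- for each step, the positions $s_j$ of the points $t_j$ in the preceding network, and the lengths $\tau_j$ of the new paths from $t_j$ to $z$;
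- for each step (H), the inheritance probability $w_1$ of $t_1h$.

Indeed, these quantities are unchanged by the moves and determine $\theta$ up to the moves. We put $w_2=1-w_1$ in a step (H), and $w_1=1$ in a step (T).

### 2.3 Regular rate matrices

The matrix $Q$ is self-adjoint for the inner product $\langle f,g\rangle=\sum_a\pi_af(a)g(a)$. Choose an orthonormal basis $v_0=\mathbf 1,v_1,\dots,v_{\kappa-1}$ with $Qv_k=-\lambda_kv_k$ and $0=\lambda_0<\lambda_1\le\dots\le\lambda_{\kappa-1}$. With products taken entrywise, put

$$\nu_{ijk}=\langle v_iv_j,v_k\rangle,\qquad \Gamma_k=\{\lambda_j-\lambda_i:\nu_{ijk}\ne0\}.$$

The set $\Gamma_k$ is symmetric about zero and contains $\pm\lambda_k$.

**Definition 2.** The matrix $Q$ is *regular* if, for some such basis, there is an index $q$ with $|\Gamma_q|\ge4$.

A regular matrix has at least two distinct nonzero eigenvalues, since otherwise $\Gamma_q\subseteq\{0,\pm\lambda_1\}$.

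**Lemma 2.** *If some $\lambda_k$ lies outside $\{0,\lambda_1,2\lambda_1\}$, then $Q$ is regular. A K2P or K3P matrix with positive rates is regular unless it is the JC matrix.*

*Proof.* Suppose that $Q$ is not regular, and that $\nu_{ijl}\neq0$ with $0<\lambda_i\le\lambda_j\le\lambda_l$. The set $\Gamma_l$ contains $\pm\lambda_l$ and $\pm(\lambda_j-\lambda_i)$, which forces $\lambda_i=\lambda_j$. The set $\Gamma_j$ then forces $\lambda_l-\lambda_i\in\{0,\lambda_j\}$. So the three values have the form $(\alpha,\alpha,\alpha)$ or $(\alpha,\alpha,2\alpha)$.

Now let $\lambda_k\notin\{0,\lambda_1,2\lambda_1\}$. Then $\nu_{1kj}=0$ for all $j$, so $v_1v_k=0$ and

$$0=\langle v_1^2,v_k^2\rangle=1+\sum_{j\ge1}\nu_{11j}\nu_{kkj}.$$

A nonzero term in the sum would require $\lambda_j\in\{\lambda_1,2\lambda_1\}\cap\{\lambda_k,2\lambda_k\}$. This intersection is empty, a contradiction.

For K3P with rates $\alpha,\beta,\gamma>0$, take the characters of $\mathbb Z_2\times\mathbb Z_2$ as the basis, so that $\nu_{123}=1$. The nonzero $\lambda_k$ are $2(\alpha+\beta)$, $2(\alpha+\gamma)$ and $2(\beta+\gamma)$. They satisfy the strict triangle inequalities. If two of them differ, the third index therefore has $|\Gamma_q|\ge4$. ∎

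Almost every HKY85, TN93 or GTR matrix has three distinct nonzero eigenvalues, and so is regular.

### 2.4 Generic identifiability

A class of networks is *generically identifiable* if, for any two distinct members $N,N'$, the parameters of $N$ whose distribution also arises on $N'$ form a set of measure zero. Theorem 2 gives this for stepwise networks with fixed $r$.

We say that a statement holds *generically* if it holds outside the zero set of an analytic function that is not identically zero. Our vectors will be analytic for all real parameter values. To show that they are generically independent, it is thus enough to find one point where they are independent. At that point the inheritance probabilities may be $0$ or $1$, so that a single switching is selected.

The rate matrix can be recovered without any genericity.

**Lemma 3.** *If $N,N'$ have at most $n-2$ reticulations and $\psi_{N,Q}(\theta)=\psi_{N',Q'}(\theta')$, then $Q=Q'$.*

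*Proof.* Let $d_{ab}$ be the distance between distinct leaves $a,b$ in the random switching. The matrix of conditional probabilities of the state at $b$ given the state at $a$ is $\mathbb E[e^{d_{ab}Q}]$. Its eigenvalue on $v_k$ is $c_k(a,b)=\mathbb E[e^{-\lambda_kd_{ab}}]$, which is strictly decreasing in $\lambda_k$. So the distribution determines the eigenspaces of $Q$ and their order.

For $k\ge1$, Jensen's inequality gives $c_k\ge c_1^{\lambda_k/\lambda_1}$, with equality if $d_{ab}$ is constant. There are at most $n-1$ components of tree edges. Two leaves therefore share a component, and their distance is constant. Hence

$$\frac{\lambda_k}{\lambda_1}=\max_{a\neq b}\frac{\log c_k(a,b)}{\log c_1(a,b)}.$$

This determines $Q$ up to its scale, which is fixed. ∎

## 3 Attaching a leaf to a stepwise network

In Sections 3–5, $Q$ is regular. Fix $q$ as in Definition 2 and an index $q'$ with $\lambda_{q'}\notin\{0,\lambda_q\}$. Put $\mu=\lambda_q$ and $\lambda=\lambda_{q'}$.

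Let $M$ be a stepwise network with distribution $p$. The process assigns a state $X_u$ to every point $u$ of every edge, if we regard a cut edge as detached only at its head. Define a vector indexed by the site patterns $\omega$ of $M$:

$$F_k(u)_\omega=\mathbb E\big[v_k(X_u)\,\mathbb 1\{\text{the leaves show }\omega\}\big].$$

Suppose that a leaf $z$ is added by a step (T) or (H). Define $Y_k$ in the same way, with $X_z$ in place of $X_u$. Then $Y_k$ is a linear function of the distribution of the larger network, and the Markov property gives

$$Y_k=\sum_jw_je^{-\lambda_k\tau_j}F_k(t_j). \tag{2}$$

The vector $F_k(e,s)$ depends on $s$ linearly through the matrix $e^{sQ}\operatorname{diag}(v_k)e^{(\ell_e-s)Q}$. Expanding this matrix in the eigenbasis gives

$$F_k(e,s)=\sum_{\gamma\in\Gamma_k}e^{\gamma s}\,V_{k,e,\gamma}. \tag{3}$$

The vectors $V_{k,e,\gamma}$ are analytic in $\theta$. They depend only on its equivalence class, because positions are measured from an end that is not a reticulation. We use (3) for all real $s$, and primes on $F_k$ denote derivatives in $s$. We write $F=F_q$ and $G=F_{q'}$, and we let $L_e$ be the span of the vectors $V_{q,e,\gamma}$.

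A nonzero linear combination of $d$ distinct real exponentials has at most $d-1$ real zeros, counted with multiplicity. This classical fact follows from Rolle's theorem by induction, and it has the following consequence.

**Observation 1.** *Suppose that the vectors $V_{k,e,\gamma}$, $\gamma\in\Gamma_k$, are independent. Let the positions $s_i$ be distinct, and let $\sum_id_i\le|\Gamma_k|$. Then the vectors $F_k^{(a)}(e,s_i)$ with $0\le a<d_i$ are independent.*

This applies to up to four such vectors for $F$, and up to two for $G$.

**Lemma 4.** *Let $e,e'$ be edges of a stepwise network, possibly equal.*

*(i) For generic $\theta$ and each $k$, the vectors $V_{k,e,\gamma}$, $\gamma\in\Gamma_k$, are independent.*

*(ii) For generic $(\theta,s,s')$, the vectors $p$, $F_k(e,s)$ and $F_k(e',s')$, for $1\le k\le\kappa-1$, are independent.*

*Proof.* Select a switching in which $e$ lies on the path between two leaves, and marginalize to these leaves. Let the path have length $d$. For the point at distance $x$ from its start, $F_k$ becomes the matrix

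$$\operatorname{diag}(\pi)\,e^{xQ}\operatorname{diag}(v_k)\,e^{(d-x)Q}. \tag{4}$$

Pairing it with $v_i$ and $v_j$ gives $\nu_{ijk}e^{-\lambda_jd}e^{(\lambda_j-\lambda_i)x}$. Thus every exponential in (3) is a linear function of $F_k(e,s)$, which proves (i).

For (ii), take distinct interior points $u$ of $e$ and $u'$ of $e'$. Let $v$ be the point of the path nearest to $u'$ in the switching. It is either $u'$ or a vertex, so $v\ne u$. After marginalization, $F_k(u')$ is a positive multiple of $F_k(v)$. Orient the path so that $u$ comes before $v$. By (4), a linear relation gives

$$\operatorname{diag}(f)\,e^{cQ}=e^{cQ}\operatorname{diag}(g)$$

with $c>0$ and $\langle g,\mathbf 1\rangle=0$. All entries of $e^{cQ}$ are positive, so $f(a)=g(b)$ for all states $a,b$. Hence $f=g=0$, and the relation is trivial. ∎

**Lemma 5.** *Let $e\neq e'$ be edges of a stepwise network. For generic $(\theta,s)$, the vectors $F(e,s),F'(e,s),F''(e,s)$ together with the vectors $V_{q,e',\gamma}$, $\gamma\in\Gamma_q$, are independent. In particular, $L_e\not\subseteq L_{e'}$ for generic $\theta$.*

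*Proof.* We begin with a sufficient condition.

(∗) *In some switching, $e'$ lies on a path between two leaves, and $e$ lies on a path between two leaves that avoids $e'$.*

Select such a switching. The vectors $V_{q,e',\gamma}$ are independent by the proof of Lemma 4(i). Marginalize to the ends of the second path. This maps $L_{e'}$ into the span of $F(v)$, where $v$ is the vertex of the path nearest to $e'$. For $u$ in the interior of $e$, the images of $F(u),F'(u),F''(u),F(v)$ are independent, by Observation 1 applied to the path. So (∗) implies the claim.

We now use induction on the construction. Let the network be obtained from $M$ by adding $z$. Each of its edges is either new or a piece of an edge of $M$.

*Case 1: $e,e'$ are pieces of different edges of $M$.* Marginalize out $z$ and apply the induction hypothesis.

*Case 2: $e,e'$ are pieces of the same edge of $M$.* Some point $t_j$ lies between them. Take a switching of $M$ in which the edge lies on a path between two leaves, and attach $z$ through $t_j$. The path from $z$ to one of these leaves contains $e$ and avoids $e'$, so (∗) holds.

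*Case 3: exactly one of $e,e'$ is new.* Take a switching in which the old piece lies on a path between leaves $a,b$ of $M$, and in which the new edge is not cut. The path from $a$ to $b$ avoids the new edge. Both paths from $z$ to $a$ and $b$ contain the new edge, and one of them avoids the old piece. So (∗) holds in either order.

*Case 4: both edges are new.* The step is then of type (H). In $M$, put $B_k^{j}=w_je^{-\lambda_k\tau_j}F_k(t_j)$. For $e=t_1h,\ t_2h,\ hz$, let $B_k^e$ be $B_k^1,\ B_k^2,\ B_k^1+B_k^2$, respectively. By Lemma 4(ii), for generic parameters the vectors $p$, $B_k^e$ and $B_k^{e'}$ with $k\ge1$ are independent.

Let $u$ be the point of $e$ at distance $\sigma$ from $z$ along the new edges. Pairing the $z$-coordinate of $F(u)$ with $v_i$ gives

$$\sum_k\nu_{qik}\,e^{(\lambda_k-\lambda_i)\sigma}B_k^e+e^{\mu\sigma}C_i^e. \tag{5}$$

The sum comes from the switchings in which $e$ is not cut, on expanding $v_qv_i=\sum_k\nu_{qik}v_k$. The last term comes from those in which $e$ is cut, and $C^e_i$ does not depend on $\sigma$. For $i=0$, the whole expression is $e^{\mu\sigma}$ times a positive multiple of $B_q^e$.

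An element of $L_e$ is obtained by replacing each $e^{\gamma\sigma}$ in (5) by a number $c(\gamma)$. Suppose that it equals the element of $L_{e'}$ given by numbers $c'(\gamma)$. Taking $i=0$ gives $c(\mu)=c'(\mu)=0$, so the terms involving $C_i^e$ and $C_i^{e'}$ disappear. The terms with $k=0$ are multiples of $p$. Therefore $c(\lambda_k-\lambda_i)=0$ whenever $\nu_{qik}\ne0$ and $k\ge1$. This covers every element of $\Gamma_q$ except possibly $-\mu$.

For a combination of $F(u),F'(u),F''(u)$, we have $c(\gamma)=e^{\gamma\sigma}R(\gamma)$ for a polynomial $R$ of degree at most two. Since $R$ has at least three roots, it is zero. Lemma 4(i), applied to $e'$, completes the proof. ∎

**Lemma 6.** *For a stepwise network $N$, the map $\psi_N$ is generically an immersion on $\overline\Theta_N$.*

*Proof.* This is clear for a single edge. Let $N$ be obtained from $M$ by adding $z$, and take a tangent vector in the kernel of $d\psi_N$. By marginalization and induction, it does not change the coordinates of $M$.

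The vectors $F(t_j),F'(t_j)$ are independent, by Observation 1 and Lemmas 4 and 5. So (2) with $k=q$ gives $ds_j=0$ and $d(w_je^{-\mu\tau_j})=0$. With $k=q'$, Lemma 4(ii) then gives $d(w_je^{-\lambda\tau_j})=0$. As $\lambda\ne\mu$, we obtain $dw_j=d\tau_j=0$. ∎

## 4 Combinatorial properties of subnetworks

Let $N'$ be an arbitrary network, and let $M$ be a stepwise network on some of its leaves. A *copy* of $M$ in $N'$ is a subgraph $U$ that is a subdivision of $M$, with the same leaf labels and with directions as in Definition 1. Thus the reticulation edges of $N'$ that lie in $U$ are exactly the head pieces of the reticulation edges of $M$. A parameter of $N'$ *induces* a parameter of $M$ by adding up the lengths of the pieces.

Let $z$ be a leaf of $N'$ outside $U$. Every switching of $N'$ restricts to a spanning tree of $U$. It therefore contains exactly one path from $z$ that meets $U$ only in its last vertex. We call these paths *routes*, and their last vertices $u_1,\dots,u_m$ *entry points*. The entry points are distinct subdividing vertices of $U$, and each is incident with exactly one edge outside $U$.

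A route occurs exactly when all its reticulation edges are retained. A reticulation with one incoming edge in $U$ has both in $U$, so the route is independent of the choices made inside $U$. Put

$$\phi_i(x)=\sum_{P\text{ a route to }u_i}\Pr(P)\,e^{-x\operatorname{length}(P)},$$

so that $\sum_i\phi_i(0)=1$. For the distribution of $N'$, the Markov property gives

$$Y_k=\sum_{i=1}^m\phi_i(\lambda_k)F_k(u_i), \tag{6}$$

where $F_k$ is computed in $M$ with the induced parameter.

**Lemma 7.** *Let $w_i>0$ with $\sum_iw_i=1$. Suppose that $\phi_i(x)=w_ie^{-x\tau_i}$ for all $i$ and for $x\in\{\lambda,\mu\}$. Then $\phi_i(0)=w_i$, and every route to $u_i$ has length $\tau_i$.*

*Proof.* By symmetry, assume that $\rho=\lambda/\mu<1$. Hölder's inequality gives

$$\phi_i(\lambda)\le\phi_i(0)^{1-\rho}\phi_i(\mu)^\rho,$$

with equality only if all routes to $u_i$ have the same length. Substituting the hypothesis gives $w_i\le\phi_i(0)$. Both sides sum to one, so equality holds for every $i$. ∎

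**Lemma 8.** *If there is only one route, its union with $U$ is a copy of the network obtained from $M$ by a step (T) at $u_1$. If there are exactly two routes and their entry points differ, their union with $U$ is a copy of the network obtained by a step (H) at $u_1,u_2$.*

*Proof.* A route with $a$ reticulation edges occurs in a fraction $2^{-a}$ of the switchings, and these fractions sum to one. A single route therefore has no reticulation edge, which proves the first statement.

If there are two routes, each has exactly one reticulation edge. The routes cannot occur together, so these are the two edges into one reticulation $h$. Both lie outside $U$, so $h\notin U$.

Deleting its reticulation edge splits route $i$ into two paths of tree edges, possibly trivial. The first starts at $z$, and the second, $R_i$, ends at $u_i$. The paths $R_1,R_2$ are disjoint. Otherwise, tree edges outside $U$ would join $u_1$ to $u_2$ and close a cycle in every switching.

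Hence $h$ lies in the first part of at least one route, so $h$ and $z$ are in the same component of tree edges. The parents of $h$ are not in this component. Thus both routes start with the unique path of tree edges from $z$ to $h$. They then follow different edges into $h$ and continue along $R_1$ and $R_2$. This is a subdivision of a step (H). ∎

## 5 Distinguishability of stepwise networks

We deduce Theorem 2 from the following local statement.

**Lemma 9.** *Let $N$ be stepwise, and let $N'$ be any network on the same leaves. Suppose that $\Omega\subseteq\Theta_{N'}$ is nonempty and open, and that $\Phi:\Omega\to\overline\Theta_N$ is an analytic submersion with $\psi_N\circ\Phi=\psi_{N'}$. Then $N'$ contains a copy of $N$. On some nonempty open subset of $\Omega$, the map $\Phi$ gives the class of the parameter induced on this copy.*

*Proof.* Fix a construction of $N$. We show by induction that each network $M$ in this construction has a copy $U$ in $N'$ whose induced coordinates are the corresponding coordinates of $\Phi$. We may shrink $\Omega$ at each step.

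Let $\tau$ be the coordinate of $\Phi$ that gives the length of the initial edge, and let $a,b$ be its leaves. In $N'$, we have $\mathbb E[e^{-xd_{ab}}]=e^{-x\tau}$ for $x\in\{\lambda,\mu\}$. By the argument of Lemma 7, the path from $a$ to $b$ has length $\tau$ in every switching. Distinct paths cannot have equal lengths throughout an open set of parameters. So all switchings contain the same path, which therefore consists of tree edges. This proves the base case.

Suppose that the claim holds for $M$, and write $\xi\in\overline\Theta_M$ for the common coordinates. Let the next step attach $z$ at the points $t_j=(e_j,s_j)$. The quantities $s_j,\tau_j,w_j$ are analytic functions on $\Omega$. By (2) and (6),

$$Y_k=\sum_jw_je^{-\lambda_k\tau_j}F_k(t_j)=\sum_{i=1}^m\phi_i(\lambda_k)F_k(u_i). \tag{7}$$

Since $\Phi$ is an open map, we can shrink $\Omega$ to a ball on which the generic conclusions of Lemmas 4 and 5 hold for $M$, $\xi$ and the $s_j$.

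From now on, all differentials are taken with $\xi$ fixed. Because $\Phi$ is a submersion, the new coordinates have independent differentials. There are two of them in a step (T), and five in a step (H).

Let $\sigma_i$ be the position of $u_i$, and let $b_i$ be the length of the edge at $u_i$ outside $U$. These $2m$ quantities can be varied independently without changing $\xi$. The functions $\phi_i$ do not depend on the positions. The length $b_i$ occurs only in $\phi_i(x)$, as a factor $e^{-xb_i}$. Therefore

$$\frac{\partial Y_k}{\partial b_i}=-\lambda_k\phi_i(\lambda_k)F_k(u_i),\qquad \frac{\partial Y_k}{\partial\sigma_i}=\phi_i(\lambda_k)F_k'(u_i). \tag{8}$$

We claim that the entry points are exactly the points $t_j$.

*Case 1: the step is (H) and $e_1\ne e_2$.* By Lemma 5 and Observation 1, the six vectors $F(t_j),F'(t_j),F''(t_j)$ are independent. Computing the image of $dY_q$ from each side of (7) gives

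$$T:=\operatorname{span}\{F(t_j),F'(t_j):j=1,2\}=\operatorname{span}\{F(u_i),F'(u_i):1\le i\le m\}.$$

The second expression shows that $T$ does not change with $b_i$. Since $F'(t_j)$ remains in $T$, its derivative $(\partial s_j/\partial b_i)F''(t_j)$ lies in $T$ as well. Hence $\partial s_j/\partial b_i=0$. Differentiating (7) with respect to $b_i$ now gives

$$F(u_i)=\alpha_1F(t_1)+\alpha_2F(t_2)$$

for analytic functions $\alpha_1,\alpha_2$. Taking differentials once more,

$$F'(u_i)\,d\sigma_i=\sum_{j=1}^2\big(F(t_j)\,d\alpha_j+\alpha_jF'(t_j)\,ds_j\big).$$

So $\alpha_1\,ds_1$ and $\alpha_2\,ds_2$ are both multiples of $d\sigma_i$. As $ds_1$ and $ds_2$ are independent, $\alpha_1\alpha_2=0$. By analyticity, one factor vanishes identically.

Thus $F(u_i)$ is a multiple of $F(t_j)$ for one fixed $j$. Let $e$ be the edge of $M$ containing $u_i$. Varying $\sigma_i$ shows that $L_e\subseteq L_{e_j}$, so $e=e_j$ by Lemma 5. Observation 1 then gives $\sigma_i=s_j$. Every entry point is therefore $t_1$ or $t_2$. Both occur, since $F(t_1)$ and $F(t_2)$ have nonzero coefficients in (7).

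*Case 2: the step is (T), or $e_1=e_2$.* Now $Y_q\in L_{e_1}$, so (8) gives $F(u_i)\in L_{e_1}$ for every $i$. As in Case 1, all entry points lie on $e_1$.

Suppose that $m\ge3$, and put $c_i=\phi_i(\lambda)/\phi_i(\mu)$. By (8), the image of $d(Y_q,Y_{q'})$ contains the six vectors

$$\big(\mu F(u_i),\ \lambda c_iG(u_i)\big),\qquad\big(F'(u_i),\ c_iG'(u_i)\big),\qquad i=1,2,3.$$

By Observation 1, they are independent when $(c_1,c_2,c_3)=(0,0,1)$. Hence they are independent outside the zero set of a nonzero polynomial in $c_1,c_2,c_3$. Since $\lambda\ne\mu$, varying $b_1,b_2,b_3$ moves $(c_1,c_2,c_3)$ through an open set. So $d(Y_q,Y_{q'})$ has rank at least six somewhere in $\Omega$. But the middle expression in (7) depends on at most five coordinates, a contradiction.

Thus $m\le2$, and (7) with $k=q$ is a relation among the values of $F$ at no more than four positions on one edge. By Observation 1, the points on its two sides coincide. This proves the claim.

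Number the entry points so that $u_j=t_j$. By (7) and Lemma 4(ii), $\phi_j(x)=w_je^{-x\tau_j}$ for $x\in\{\lambda,\mu\}$. Lemma 7 shows that the routes to $u_j$ have total probability $w_j$ and that each has length $\tau_j$. This holds on an open set, so there is only one route to each $u_j$. Lemma 8 now extends $U$ to a copy of the next network in the construction. Its new coordinates are $s_j,\tau_j,w_j$, as required. ∎

We now restate and prove the main theorem.

**Theorem 2.** *Let $Q$ be regular and let $N$ be stepwise with $r$ reticulations. For almost all $\theta\in\Theta_N$, if $\psi_{N',Q'}(\theta')=\psi_{N,Q}(\theta)$ and $r(N')\le r$, then $N'=N$, $Q'=Q$, and $\theta'$ is equivalent to $\theta$.*

*Proof.* Since $r(N')\le r\le n-2$, Lemma 3 gives $Q'=Q$. We work with equivalence classes of parameters, and put $D=2n-3+3r$. Suppose that the classes $\theta$ for which a different pair $(N',\theta')$ gives the same distribution do not form a null set.

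By Lemma 6, we may discard the points at which $\psi_N$ is not an immersion. By (1), $\overline\Theta_{N'}$ has dimension at most $D$. So the set on which $d\psi_{N'}$ has rank less than $D$ has an image of $D$-dimensional Hausdorff measure zero, by the area formula. The preimage of this image under the immersion $\psi_N$ is null, and we discard it too.

There are finitely many networks $N'$, and each parameter space has a countable base of balls. We can therefore find $N'$ with $r(N')=r$, and balls $B\subseteq\overline\Theta_N$ and $B'\subseteq\overline\Theta_{N'}$, such that:

- $\psi_N$ embeds $B$, and $\psi_{N'}$ embeds $B'$;
- $B\cap B'=\emptyset$ if $N'=N$;
- the set $Z=\{\theta\in B:\psi_N(\theta)\in\psi_{N'}(B')\}$ is not null.

Choose a point of $Z$ all of whose neighbourhoods meet $Z$ in a set that is not null. Near its image, the submanifold $\psi_{N'}(B')$ is the common zero set of some analytic functions. Their compositions with $\psi_N$ vanish on a set that is not null, and hence on a ball. So the two $D$-dimensional manifolds $\psi_N(B)$ and $\psi_{N'}(B')$ share a nonempty open piece. It follows that $\Phi=(\psi_N|_B)^{-1}\circ\psi_{N'}$ is an analytic submersion on a nonempty open subset of $\Theta_{N'}$ lying over $B'$.

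By Lemma 9, $N'$ contains a copy $U$ of $N$. This copy contains all the leaves and, since $r(N')=r$, all the reticulation edges. In any switching, an edge outside $U$ would lead to a vertex of degree one outside $U$. Such a vertex would be a leaf or an end of a cut edge, which is impossible. So $U=N'$. As $N'$ has no vertices of degree two, $N'=N$.

Finally, $N$ has no nontrivial automorphism, so Lemma 9 also shows that $\Phi$ sends some parameter to its own class. This contradicts $B\cap B'=\emptyset$. ∎

## 6 Distinguishability of level-1 networks under general substitution processes

In the *general Markov model*, the root distribution and the transition matrices are arbitrary. In the JC model on $\kappa$ states, the root distribution is uniform and each transition matrix has the form

$$A=\eta I+(1-\eta)\mathbf 1\mathbf 1^{\mathsf T}/\kappa.$$

Up to Zariski closure, both models depend only on the semi-directed network (Casanellas et al. 2026). Both are closed under products and convex combinations of transition matrices. Marginalizing to a set $S$ of leaves therefore gives the model of the restriction $N|_S$, as defined by Gross et al. (2021).

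Assume that $\kappa\ge3$. Write $N_1\preceq N_2$ if every polynomial that vanishes on the general Markov model of $N_2$ also vanishes on the JC model of $N_1$. This relation passes to restrictions.

A *sunlet* is a network consisting of one cycle with a leaf attached to each vertex. Its *hybrid leaf* is attached to the reticulation. The *neighbours* of the hybrid leaf are the leaves attached to the parents of the reticulation.

Part (i) of the next lemma is the usual flattening argument (Allman and Rhodes 2008). The other parts use a derivative of the log-determinant distance of Steel (1994).

**Lemma 10.** *Let $N_1\preceq N_2$ be level-1 networks with at least four leaves.*

*(i) If there are four leaves and $N_2$ has the split $ab|cd$, then $N_1$ displays only the tree $ab|cd$.*

*(ii) If $N_2$ is a sunlet with hybrid leaf $y$ and neighbours $x,x'$, then $y$ forms a cherry with $x$ or $x'$ in every tree displayed by $N_1$.*

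*(iii) If $N_1$ is a four-leaf sunlet, then $N_2=N_1$.*

*Proof.* Fix $A$ as above with $0<\eta<1$. We may evaluate polynomial identities at JC parameters of $N_1$ that use identity matrices or select one displayed tree. In each tree or sunlet below, the pendant edges and reticulation edges carry $I$, and the other edges carry $A$.

(i) The $ab|cd$ flattening has rank at most $\kappa$ on the model of $N_2$. For either of the other two trees it is, after reordering, a positive diagonal matrix of size $\kappa^2$.

(ii) Let $W$ be the set of leaves other than $x,x',y$. Contract the distribution with a vector $s$ at $y$ and with a tensor $t$ at $W$. This gives a matrix $P(s,t)$ indexed by the states of $x$ and $x'$. On $N_2$, it has the form

$$P(s,t)=K^{\mathsf T}\big(\Delta(s)E(t)+E(t)\Delta'(s)\big)K'.$$

Here $K,K'$ are the pendant matrices of $x,x'$, and $E(t)$ is the contracted joint distribution of $W$ and the two parents of the reticulation. The matrices $\Delta(s),\Delta'(s)$ are diagonal, with $\Delta(\mathbf 1)=\delta I$ and $\Delta'(\mathbf 1)=(1-\delta)I$, where $\delta$ is the inheritance probability. Hence

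$$H(s,t):=\operatorname{tr}\big(P(\mathbf 1,t)^{-1}P(s,t)\big)=\operatorname{tr}\Delta(s)+\operatorname{tr}\Delta'(s)$$

does not depend on $t$. Clearing denominators turns this into polynomial identities. So $H(s,t)$ is also independent of $t$ on the JC model of $N_1$, wherever it is defined. Leaves of $W$ can be marginalized out by the choice of $t$.

Write $D_s=\operatorname{diag}(s)$ and $R(s)=AD_sA$. If a displayed tree violates (ii), one of the following occurs.

- It restricts to $xx'|yw$ for some leaf $w$. Then $P(s,t)\propto\operatorname{diag}(AD_st)$. For the first unit vector $s=\mathbf e_1$, we get $H=\kappa$ at $t=\mathbf e_1$ and $H=0$ at $t=\mathbf e_2$.
- It restricts to the five-leaf tree with cherries $\{x,w\}$ and $\{x',w'\}$ and middle leaf $y$. Then $P(s,t)$ is proportional to the entrywise product of the matrices $t$ and $R(s)$. Take $s=\mathbf e_3$, and let $t$ be first the identity matrix and then the matrix of the transposition $(1\,2)$. The two values of $H$ differ by $2A_{13}^2\big(1/(A^2)_{11}-1/(A^2)_{12}\big)\neq0$.

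Both cases are impossible.

(iii) The network $N_1$ displays two trees. By (i), $N_2$ has no nontrivial split, so it is a sunlet. Label it as in (ii), with $W=\{w\}$. By (ii), $x$ and $x'$ are opposite in $N_1$ as well. It remains to exclude $w$ and $x$ as the hybrid leaf of $N_1$, since the case of $x'$ is symmetric.

If the hybrid leaf is $w$, then $P(s,t)\propto\delta D_tR(s)+(1-\delta)R(s)D_t$, and

$$\frac{\partial}{\partial\delta}\Big|_{\delta=1}\log\det P(s,t)=\kappa-\sum_{a,b}R(s)_{ab}\,(R(s)^{-1})_{ba}\,\frac{t_b}{t_a}.$$

Put $s=\mathbf 1+\varepsilon\mathbf e_3$ and differentiate at $\varepsilon=0$. The left side becomes the $\delta$-derivative of $H(\mathbf e_3,t)$, so it is independent of $t$. On the right, the coefficient of $t_2/t_1$ is nonzero and has logarithmic derivative $2(1-\eta)/(\kappa(1+\eta))\ne0$. This is a contradiction.

If the hybrid leaf is $x$, then $P(s,t)\propto\delta D_sAD_{At}+(1-\delta)D_tAD_{As}$. Let $f$ be a real vector with sum zero and Euclidean norm one, and put

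$$\beta=\operatorname{tr}(A^{-1}D_fAD_f)=1+\frac{(1-\eta)^2}{\kappa\eta}.$$

Since $Af=\eta f$, expanding the trace gives

$$\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}H(f,\mathbf 1+\varepsilon f)=\delta(1-\delta)(2\eta\beta-1-\eta^2)=\delta(1-\delta)(1-\eta)^2\Big(\frac2\kappa-1\Big).$$

This is nonzero for $0<\delta<1$, again a contradiction. ∎

The remaining argument follows the induction of Gross et al. (2021). We use this consequence of their Lemmas 6 and 7. Let $N_1,N_2$ be distinct triangle-free level-1 networks, and suppose that any four leaves inducing a sunlet in $N_1$ induce the same sunlet in $N_2$. Then:

- (a) The set of leaves below any reticulation of $N_1$ is also the set of leaves below some reticulation of $N_2$.
- (b) If $N_2$ has a nontrivial split, then the two networks have a common nontrivial split or a pair of conflicting splits.

*Proof of Theorem 3.* Take a counterexample $N_1\preceq N_2$ with the fewest leaves. It has at least four leaves, since there is only one triangle-free level-1 network on two or three given leaves. By Lemma 10(iii), statements (a) and (b) apply. By Lemma 10(i), there are no conflicting splits.

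Suppose that there is a common nontrivial split. For each side, restrict both networks to that side together with one leaf from the other side. The restrictions are triangle-free and have fewer leaves. The two restrictions of $N_i$ determine $N_i$, and their numbers of reticulations add up to $r(N_i)$. So either $N_1$ has more reticulations than $N_2$ on some side, or the numbers agree on both sides and the restrictions differ on one. In both cases we obtain a smaller counterexample.

By (b), $N_2$ is therefore a sunlet, say with hybrid leaf $y$ and neighbours $x,x'$. By (a) and the inequality $r(N_1)\ge1$, the network $N_1$ has exactly one reticulation, and its child is $y$. Deleting $y$ from either network leaves a tree, and these trees agree by Lemma 10(i). By Lemma 10(ii), each parent of the reticulation of $N_1$ lies on the pendant edge of $x$ or $x'$ in this tree. The parents lie on different edges because $N_1$ is triangle-free. Hence $N_1=N_2$, a contradiction.

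For the last assertion, compose the separating polynomial with the parameterization of the submodel on $N_1$. The result is analytic and is nonzero at some JC point. Its zero set is null, and it contains every parameter whose distribution arises on $N_2$. ∎

## 7 Discussion

Under a regular reversible process, neither the level of a stepwise network nor its triangles obstruct generic identifiability. The reason lies in the second eigenvalue. An average of transition matrices $e^{\ell Q}$ over unequal lengths is then never another such matrix, so additional routes to a leaf can be detected.

Some condition on $Q$ is necessary. Currie et al. (2026, Theorem 3.5) show that the three-leaf triangles are not generically identifiable under JC. If $Q$ has a single nonzero eigenvalue, as in the F81 model, a three-leaf distribution is a function of the same four averages as under JC. Theorem 2 therefore fails for every such $Q$. By Lemma 2, the only undecided matrices are the non-regular ones with exactly two nonzero eigenvalues, in the ratio $1:2$.

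Genericity is also necessary. Attach a leaf $c$ to the edge $ab$ by a step (H), at distances $s_1,s_2$ from $a$, with $s_1+\tau_1=s_2+\tau_2$. Both $d_{ab}$ and $d_{ac}$ are then constant. The triangle with hybrid leaf $b$ displays the same two weighted trees. This coincidence occurs under a molecular clock, so clock-like networks need a separate analysis.

The bound $r(N')\le r$ cannot be dropped for arbitrary $N'$, because an edge can be replaced by a subnetwork in which all routes have equal length. We do not know whether it can be dropped when $N'$ is also strongly tree-child. It also remains open whether Theorem 2 extends to rates that vary across sites.
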